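# SUPERLINEAR CONVERGENCE OF A PROJECTED NEWTON METHOD FOR SMOOTH BOUND CONSTRAINED PROBLEMS WITH ANY ŁOJASIEWICZ EXPONENT

Claude

*Autonomous unpublished manuscript*

**RÉSUMÉ :** On minimise une fonction $f$ sur l'orthant positif de $\mathbb R^n$, avec les seules dérivées d'ordre un et deux et au plus un système linéaire par itération. On suppose que les ensembles de niveau sont bornés, que l'inégalité de Łojasiewicz est vérifiée avec un exposant $m/(m+1)$, l'entier $m$ étant quelconque, et que $f$ est de classe $C^{(3m+1)(n+3)}$. Pour presque tout choix d'un vecteur de perturbation, la méthode atteint un point de Kuhn-Tucker, ou converge vers un tel point avec un Q-ordre supérieur à un.

**ABSTRACT :** We minimize a function $f$ over the nonnegative orthant of $\mathbb R^n$, using only first and second derivatives and at most one linear system per iteration. We assume that the level sets are bounded, that the Łojasiewicz inequality holds with an exponent $m/(m+1)$, where $m$ is any positive integer, and that $f$ is of class $C^{(3m+1)(n+3)}$. For almost every choice of a perturbation vector, the method reaches a Kuhn-Tucker point or converges to one with Q-order greater than one. It needs no second-order condition, strict complementarity, convexity, isolated solution or analyticity, and it does not know $m$. The result is asymptotic, and the order may be close to one. We also show that no method can be superlinear on the whole class if $f$ only has a Lipschitz derivative of order $m$.

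## I - INTRODUCTION

The problem studied in this paper is

$$\text{Min } f(x),\qquad x_l\ge 0,\quad l=1,\dots,n, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ has a gradient $g$ and a locally Lipschitz Hessian $H$. The projected Newton method of D.P. Bertsekas [2] solves a linear system in the free variables and projects the result. J.F. Bonnans [5, Theorem 4.1] proved that a variant of it converges superlinearly without strict complementarity, provided that the limit $x^*$ satisfies

$$z^TH(x^*)z>0\quad\text{for all } z\neq0 \text{ such that } z_lg_l(x^*)=0,\ l=1,\dots,n. \tag{1.2}$$

Our aim is to do without (1.2). The closest results known to us are of four kinds:

- Trust region and affine scaling methods are superlinear without strict complementarity, still under (1.2) [13], [16].
- Regularized Newton methods replace (1.2) by an error bound. See [22], [24] for a Lipschitz bound and [15], [17], [18] for a Hölder bound of exponent $\gamma$. In the recent analysis of C.-P. Lee and S.J. Wright [15], the Hessian is positive semidefinite at the limit. The distance to the solutions converges R-superlinearly if $\gamma>1/2$, and Q-superlinearly if $\gamma>(\sqrt{33}-1)/8$.
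- Methods of higher order handle flatter minima [7], [12]. They need higher derivatives and solve nonlinear polynomial subproblems.
- Endgames for polynomial or analytic equations extrapolate a homotopy path towards a singular root [19]. A superlinear rate is proved in [14] for polynomial systems at roots of corank one.

Let $R(x)$ be the norm of the vector obtained from $g(x)$ by deleting the components for which $x_l=0$ and $g_l(x)>0$. The Kuhn-Tucker points are the zeros of $R$. Such a point $x^*$ satisfies the *Łojasiewicz inequality with exponent* $\theta\in\,]0,1[$ if, for some $\kappa>0$,

$$\big(f(x)-f(x^*)\big)^\theta\le\kappa R(x)\quad\text{for all } x\ge0 \text{ near } x^* \text{ with } f(x)>f(x^*). \tag{1.3}$$

For convex $f$, an error bound of exponent $\gamma$ corresponds to $\theta=1/(1+\gamma)$. The condition $\gamma>1/2$ thus means $\theta<2/3$, and it excludes $f(x)=(x-1)^4$.

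Our study differs from this work on two points. First, every exponent $\theta<1$ is allowed, for nonconvex problems with nonisolated solutions, although an iteration solves at most one linear system with a principal submatrix of $H$. Second, $f$ is not assumed analytic, semialgebraic or definable. If $\theta=m/(m+1)$, we only require $(3m+1)(n+3)$ continuous derivatives, and those beyond the second are never computed. The conclusion, convergence with Q-order greater than one, holds when the descent iterates are bounded and a perturbation vector $c$ avoids a null set.

The method follows stationary points of $f(x)+tc^Tx$ as $t\to0$. Several ingredients are borrowed. Generic linear perturbations come from [8], [21], and their quantitative study by polynomial approximation comes from Y. Yomdin [23]. Extrapolation along a path is used in [11], and in a fractional power of the parameter in [19]. The difficulty is that, for a merely smooth $f$, these stationary points are not known to lie on a curve with a fractional power expansion. We overcome it by letting the method return to larger values of $t$. Inequality (1.3) then confines them near a single point, where a Taylor polynomial of $f$ supplies the curve.

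The algorithm is described in §2. In §3 we prove a nondegeneracy property of almost every $c$, and in §4 the confinement property. The main theorem is in §5. In §6 we show that neither (1.3) nor a smoothness growing with $m$ can be dispensed with.

## II - A PROJECTED NEWTON METHOD WITH TILT AND EXTRAPOLATION

Norms are Euclidean, $\sigma(A)$ is the smallest singular value of $A$, and $x^+$ is the positive part of $x$. Fix $c\in[1,2]^n$ and put

$$f_t(x)=f(x)+tc^Tx,\qquad \varepsilon_j=2^{-j},\qquad r(x)=\|\min(x,g(x))\|.$$

The function $r$ is locally Lipschitz, and its zeros in $\mathbb R^n_+$ are the Kuhn-Tucker points. Let $R_t$ be the function $R$ associated with $f_t$. It is the distance from $-\nabla f_t(x)$ to the normal cone of $\mathbb R^n_+$ at $x$. Hence it is lower semicontinuous on $\mathbb R^n_+$, and $|R_t-R|\le t\|c\|$.

Let $J\subset\{1,\dots,n\}$, and let $y\ge 0$ vanish outside $J$. The Newton direction $d=d(y,J,t)$ vanishes outside $J$ and solves

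$$H_{JJ}(y)\,d_J=-\big(g_J(y)+tc_J\big). \tag{2.1}$$

A procedure that meets a singular matrix in (2.1) is abandoned. Suppose that $x\ge0$ also vanishes outside $J$, and that $L$ is a Lipschitz constant of $H$ on $[x,y]$. Since projection is nonexpansive, Taylor's formula gives

$$\|(y+d)^+-x\|\le\|H_{JJ}(y)^{-1}\|\Big(\tfrac L2\|y-x\|^2+\|g_J(x)+tc_J\|\Big). \tag{2.2}$$

The algorithm keeps a finite set $P$ of feasible points, and we write $f_P=\min_Pf$. It calls four procedures. The first two prepare a starting point.

**Descent$(b,t,\eta)$.** Start from $x=b$. While $R_t(x)>t^{1+2\eta}$, replace $x$ by $x'=(x-\alpha\nabla f_t(x))^+$, where $\alpha$ is the first of $1,\frac12,\frac14,\dots$ such that

$$f_t(x')\le f_t(x)-\|x'-x\|^2/(2\alpha).$$

Return the last point $u$.

**Centering$(u,t)$**, where $t=\varepsilon_j$. Put $J=\{l\,;\,u_l>0\}$ and $e(x)=\|g_J(x)+tc_J\|$. Start from $x=u$. While $e(x)>t^4$, replace $x$ by $x'=x+\alpha\,d(x,J,t)$, where $\alpha$ is the first of $1,\frac12,\dots,t^2$ such that

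$$x'\ge0,\qquad e(x')\le(1-\alpha/2)\,e(x).$$

Abandon if there is no such $\alpha$. Otherwise return the last point $w$. This procedure is always finite.

The other two procedures generate a sequence $z^k$, and are abandoned at the first point that is not admissible in the following sense.

**Definition 2.1.** Given tolerances $s_k\to0$, a number $\beta>1$ and an index $k_0$, the point $z^{k+1}$ is admissible if

$$r(z^{k+1})+\big(f(z^{k+1})-f_P\big)^+\le s_{k+1} \tag{2.3}$$

and, when $k>k_0$,

$$\|z^{k+1}-z^k\|\le\min\big\{\tfrac12,\ \|z^k-z^{k-1}\|^\beta\big\}.\quad\square \tag{2.4}$$

**Newton$(b)$.** Take $z^0=b$, $s_k=2^{-k}$, $\beta=3/2$ and $k_0=0$. At step $k$ put $J=\{l\,;\,z^k_l>g_l(z^k)\}$, and let $y$ be $z^k$ with its components outside $J$ set to zero. Then $z^{k+1}=(y+d(y,J,0))^+$. This is a standard active set Newton iteration; compare [10].

**Extrapolation$(w,J,t,q)$.** Put $M=2q$, $\lambda=(8/7)^{1/M}$ and $\beta=\sqrt\lambda$. Define

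$$\tau_0=\log\frac1t,\qquad \tau_{k+1}=\tau_k+\delta_k,\qquad \delta_k=\min\{2^kt^2,\ (\lambda-1)\tau_k\},$$

$$t_k=e^{-\tau_k},\qquad s_k=t_k^{1/q}.$$

Let $k_0$ be the first index with $2^kt^2\ge(\lambda-1)\tau_k$. Take $z^0=w$. At step $k$, let $\Pi_k$ be the polynomial of least degree such that $\Pi_k(s_p)=z^p$ for $\max(0,k-M+1)\le p\le k$. Then

$$y^k=\big(\Pi_k(s_{k+1})\big)^+,\qquad z^{k+1}=\big(y^k+d(y^k,J,t_{k+1})\big)^+ .$$

Since $1<\lambda<2$, the index $k_0$ exists, and

$$\tau_{k+1}\le\lambda\tau_k,\qquad \delta_k\le\delta_{k+1}\le2\delta_k,\qquad t_{k+1}=t_k^\lambda\ \text{ for } k\ge k_0. \tag{2.5}$$

The complete method is as follows.

**Alg1**

1° Choose $x^0\ge0$, $c\in[1,2]^n$, and a sequence of pairs $(i,m)$ of positive integers in which every pair occurs infinitely often. Set $P=\{x^0\}$.

2° Take the next pair $(i,m)$ and put $\eta=1/(3m)$. Let $b$ minimize $f_{\varepsilon_i}$ over $P$. Run Newton$(b)$.

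3° For $j=1,\dots,i$, with $t=\varepsilon_j$:

- compute $u=$ Descent$(b,t,\eta)$ and add $u$ to $P$;
- run Centering$(u,t)$;
- if it returns a point $w$, run Extrapolation$(w,J,t,q)$ for $q=1,\dots,i$.

4° Go to 2°.

The algorithm stops as soon as it meets a Kuhn-Tucker point at which $f\le f_P$. □

One pass through 2° and 3° is called a *cycle*. We denote by $\{x^k\}$ the list of the starting points and accepted points of the procedures, in their order of appearance. All these points are feasible. We shall assume:

$$\text{the points met by Descent form a bounded set.} \tag{2.6}$$

This holds if the level sets of $f$ in $\mathbb R^n_+$ are bounded. Indeed $f(b)\le f_{\varepsilon_i}(b)\le f(x^0)+c^Tx^0$, so the points $b$ are bounded, and $f\le f(b)+c^Tb$ along a descent from $b$.

**Proposition 2.1.** Under (2.6), every call of Descent is finite. There is a constant $C$, independent of the call, such that $\Delta=f_t(b)-f_t(u)$ satisfies

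$$\|u-b\|\le C\big(\Delta\,t^{-1-2\eta}+\Delta^{1/2}\big).\quad\square \tag{2.7}$$

**Proof**

The gradient is Lipschitz on bounded sets, so the accepted steps $\alpha$ are bounded away from zero. The optimality condition of the projection then gives a constant $a$ such that

$$f_t(x')\le f_t(x)-\tfrac12\|x'-x\|^2,\qquad R_t(x')\le a\|x'-x\|. \tag{2.8}$$

Every step except the last therefore has length at least $t^{1+2\eta}/a$. Its length is then at most $2a\,t^{-1-2\eta}\big(f_t(x)-f_t(x')\big)$. As $f_t$ is bounded on the iterates, the number of steps is finite. The last step has length at most $\sqrt{2\Delta}$, and summation gives (2.7). □

**Remark 2.1.** Relations (2.8) are the descent conditions of [1], and we use nothing else about Descent. Any feasible variable metric step that satisfies them with uniform constants may be substituted. □

**Proposition 2.2.**

(i) Suppose that a call of Newton or Extrapolation is never abandoned, and that Alg1 does not stop. Then $z^k$ converges to a Kuhn-Tucker point $x^*$ with $f(x^*)\le f_P$, and $\|z^{k+1}-x^*\|\le2\|z^k-x^*\|^\beta$ for $k$ large.

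(ii) Conversely, let $\lambda>\beta$, and suppose that the errors $e_k=\|z^k-\bar x\|$ satisfy $e_{k+1}\le Ce_k^\lambda$ for $k\ge k_0$. If they all lie below a threshold depending only on $C,\lambda,\beta$, then (2.4) holds for every $k>k_0$. □

**Proof**

(i) By (2.4) the lengths $\Delta_k=\|z^{k+1}-z^k\|$ are summable, so $z^k$ has a limit $x^*$. By (2.3), $r(x^*)=0$ and $f(x^*)\le f_P$. If $\Delta_k=0$ for some $k>k_0$, then $z^k=x^*$ and the algorithm stops. Otherwise $\Delta_{k+1}/\Delta_k\to0$, whence $\|z^k-x^*\|/\Delta_k\to1$. The estimate follows from (2.4).

(ii) If the errors are small enough, then $e_{k+1}\le e_k/2$ for $k\ge k_0$. Hence, for $k>k_0$,

$$\Delta_k\le2e_k\le2Ce_{k-1}^\lambda\le(e_{k-1}/2)^\beta\le\Delta_{k-1}^\beta,$$

and also $\Delta_k\le1/2$. □

It thus remains to prove that the number of cycles is finite.

## III - A PROPERTY OF ALMOST EVERY TILT

We use three classical facts; see [3].

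(S1) In a semialgebraic family of subsets of $\mathbb R$, the number of connected components is bounded.

(S2) Let $Z\subset\,]0,1[\,\times\mathbb R^n$ be bounded and semialgebraic, with finite fibres over the first coordinate. Above some interval $]0,\bar t[$, the set $Z$ is a finite, possibly empty, union of graphs of continuous functions $\xi$ defined on the whole interval. For each $\xi$ there is an integer $q_0\ge1$ such that $s\mapsto\xi(s^{q_0})$ extends analytically to a neighbourhood of $0$.

(S3) The number of nonsingular complex solutions of a square polynomial system is at most the product of the degrees.

**Lemma 3.1.** Let $d,\nu\ge1$. There is a constant $C$, depending only on $d$ and $\nu$, with the following property. Let $G:\mathbb R^d\to\mathbb R^d$ be polynomial of degree at most $\nu$, let $Q$ be a coordinate cube of side at most $1$, and let $0<\omega\le1$. Then the set

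$$\{a\in[1,2]^d\ ;\ \|G(x)-a\|\le\omega \text{ and } \sigma(DG(x))\le\omega \text{ for some } x\in Q\}$$

has measure at most $C\omega$. □

**Proof**

Put $X=\{x\in Q\,;\,G(x)\in[0,3]^d,\ \sigma(DG(x))\le\omega\}$ and $E_0=G(X)$. Let $\Psi_{ll'}$ be the map $G$ with its $l$-th component replaced by $x_{l'}$. Up to sign, the numbers $\det D\Psi_{ll'}$ are the entries of the adjugate of $DG$. The spectral norm of the adjugate is the product of the $d-1$ largest singular values. Therefore

$$|\det DG|\le\omega\sum_{l,l'}|\det D\Psi_{ll'}|\quad\text{on } X.$$

The set $\Psi_{ll'}(X)$ has measure at most $3^{d-1}$. By (S3), each of its points has at most $\nu^{d-1}$ nonsingular preimages. The area formula [9] gives

$$\text{meas}(E_0)\le\int_X|\det DG|\le d^2(3\nu)^{d-1}\omega .$$

For $l=1,\dots,d$, let $E_l$ be the sum of $E_{l-1}$ and the segment $[-\omega,\omega]$ of the $l$-th axis. These sets lie in $[-1,4]^d$, and they belong to semialgebraic families determined by $d$ and $\nu$. By (S1), they meet each line parallel to an axis in at most $\nu'$ intervals, with $\nu'$ depending only on $d$ and $\nu$. Fubini's theorem yields

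$$\text{meas}(E_l)\le\text{meas}(E_{l-1})+2\cdot5^{d-1}\nu'\omega .$$

The set in the statement is contained in $E_d$. □

**Proposition 3.1.** Let $m\ge1$ and $\eta=1/(3m)$, and let $f$ be of class $C^N$ with $N>(3m+1)n+2$. For almost every $c\in[1,2]^n$ and every $A>0$, the following holds for $t=\varepsilon_j$ with $j$ large enough. If $J\ne\emptyset$, if $x\in[0,A]^n$ vanishes outside $J$, and if $\|g_J(x)+tc_J\|\le t^{1+\eta}$, then

$$\sigma(H_{JJ}(x))>t^{1+\eta},\qquad x_l>t^{1+\eta}\ \text{ for all } l\in J.\quad\square \tag{3.1}$$

**Proof**

It suffices to treat one integer $A$ and one set $J$. We identify the vectors vanishing outside $J$ with $\mathbb R^J$. Put $h=t^{(1+\eta)/(N-2)}$, and cover $[0,A]^J$ by at most $Ch^{-n}$ cubes of side $h$.

For such a cube $Q$, let $G$ be the Taylor polynomial of degree $N-2$ of $-g_J/t$ at the centre of $Q$. At points within distance $h$ of $Q$,

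$$\|G+g_J/t\|+\|DG+H_{JJ}/t\|\le Ch^{N-2}/t=Ct^\eta ,$$

with $C$ independent of $t$ and $Q$.

Suppose that $x\in Q$ satisfies the hypothesis but not (3.1). There are two cases.

- If $\sigma(H_{JJ}(x))\le t^{1+\eta}$, then $\|G(x)-c_J\|\le Ct^\eta$ and $\sigma(DG(x))\le Ct^\eta$.
- If $x_l\le t^{1+\eta}$ for some $l\in J$, let $G^l$ be the polynomial map obtained by setting the $l$-th variable of $G$ to zero. This moves the argument $x$ by at most $t^{1+\eta}\le h$. Since $g$ is locally Lipschitz, $\|G^l(x)-c_J\|\le Ct^\eta$. Moreover $DG^l$ is singular everywhere.

In both cases Lemma 3.1 applies with $\omega=Ct^\eta$, for $t$ small. The vectors $c$ for which the conclusion fails at a given $t$ therefore form a set of measure at most

$$Ch^{-n}t^\eta=C\,t^{\,\eta-n(1+\eta)/(N-2)} .$$

The exponent is positive, because $(1+\eta)/\eta=3m+1$. These bounds are summable over $t=\varepsilon_j$, and the Borel-Cantelli lemma concludes the proof. □

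## IV - CONFINEMENT OF THE STARTING POINTS

In this section we assume (2.6), and we assume that Alg1 performs infinitely many cycles. Let $\bar P$ be the closure of the set of all points ever put in $P$. It is compact. Put

$$f^*=\min_{\bar P}f,\qquad v_i=\min_{\bar P}f_{\varepsilon_i}.$$

Then $f^*\le f_P$ at all times, and $f^*\le v_i\le f^*+C\varepsilon_i$. Let $\Omega$ be the compact set of the Kuhn-Tucker points in $\bar P$ that have the value $f^*$ and are limit points of $\{x^k\}$.

**Proposition 4.1.** Let $m\ge1$ and $\eta=1/(3m)$. There is a point $\bar x\in\Omega$ with the following properties.

(i) There are cycles $(i,m)$ with $i$ arbitrarily large and $b$ arbitrarily close to $\bar x$.

(ii) Suppose that (1.3) holds on $\Omega$ with $\theta=m/(m+1)$. Then there is a constant $C$ such that, for every large $j$ and every $i_0\ge j$, some cycle $(i,m)$ with $i\ge i_0$ computes, for $t=\varepsilon_j$, a point $u$ satisfying

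$$\|u-\bar x\|\le Ct^\eta.\quad\square \tag{4.1}$$

**Proof**

(i) Fix $i$ and consider the cycles $(i,m)$, of which there are infinitely many. Their points $b$ satisfy $f_{\varepsilon_i}(b)\to v_i$. Let $b_i\in\bar P$ be a limit point of these points.

In these cycles, the descent with $j=i$ ends in $\bar P$. It therefore lowers $f_{\varepsilon_i}$ by at most $f_{\varepsilon_i}(b)-v_i$, which tends to zero. By (2.7), its end point $u$ satisfies $u-b\to0$. Since $R_{\varepsilon_i}(u)\le\varepsilon_i$, lower semicontinuity gives

$$f_{\varepsilon_i}(b_i)=v_i,\qquad R(b_i)\le(1+\|c\|)\,\varepsilon_i . \tag{4.2}$$

Also $f^*\le f(b_i)\le v_i$. Hence every limit point of the sequence $\{b_i\}$ belongs to $\Omega$. We take one of them as $\bar x$, which proves (i).

(ii) Cover $\Omega$ by finitely many neighbourhoods on which (1.3) holds. They contain $b_i$ for $i$ large. Since $1/\theta=1+3\eta$, relation (4.2) gives

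$$0\le f(b_i)-f^*\le C\varepsilon_i^{1+3\eta}.$$

Put

$$\mu_i=\frac{v_i-f^*}{\varepsilon_i}=\frac{f(b_i)-f^*}{\varepsilon_i}+c^Tb_i .$$

We have $v_{i+1}\le f_{\varepsilon_{i+1}}(b_i)$ and $\varepsilon_{i+1}=\varepsilon_i/2$, so that

$$\mu_{i+1}\le\mu_i+\frac{f(b_i)-f^*}{\varepsilon_i}\le\mu_i+C\varepsilon_i^{3\eta}.$$

Summing, we get $c^Tb_i\le\mu_i\le\mu_j+C\varepsilon_j^{3\eta}$ for $i>j$ and $j$ large. Let $b_i$ tend to $\bar x$ along a subsequence, and multiply by $t=\varepsilon_j$. Since $f(\bar x)=f^*$, we obtain

$$f_t(\bar x)\le v_j+Ct^{1+3\eta}. \tag{4.3}$$

By (i), there is a cycle $(i,m)$ with $i\ge i_0$ and $\|b-\bar x\|\le t^2$. Its descent for the parameter $t$ ends at a point $u$ with $f_t(u)\ge v_j$. By (4.3), and since $3\eta\le1$, the decrease $\Delta$ is at most $Ct^{1+3\eta}$. Then (2.7) gives $\|u-b\|\le Ct^\eta$, and (4.1) follows. □

The next result shows that centering preserves this estimate.

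**Proposition 4.2.** In the situation of Proposition 4.1(ii), suppose that $c$ has the property of Proposition 3.1. For $j$ large, the set $J=\{l\,;\,u_l>0\}$ is not empty, and Centering$(u,t)$ returns a point $w$ that satisfies (3.1) and

$$\|w-\bar x\|\le C_0t^\eta,\qquad\|g_J(w)+tc_J\|\le t^4, \tag{4.4}$$

where $C_0$ depends neither on $j$ nor on the cycle. □

**Proof**

If $J$ is empty and $j$ is large, (4.1) forces $u=\bar x=0$. The algorithm would then have stopped at $u$. So $J\neq\emptyset$.

Choose $A$ such that $\bar P\subset[0,A-1]^n$. Initially $e(u)\le R_t(u)\le t^{1+2\eta}$. Suppose that the current point $x$ lies in $[0,A]^n$ and satisfies $e(x)\le t^{1+2\eta}$. Then (3.1) holds at $x$, and

$$\|d\|\le t^{-1-\eta}e(x)\le t^\eta .$$

For $\alpha=t^2$, the point $x+\alpha d$ is feasible by (3.1). Moreover, if $Lt\le1$,

$$e(x+\alpha d)\le(1-\alpha)e(x)+\tfrac L2\alpha^2\|d\|^2\le\big(1-\alpha+\tfrac L2\alpha t\big)e(x)\le(1-\alpha/2)\,e(x).$$

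So some step is accepted. Whichever step it is, its length is at most $2t^{-1-\eta}\big(e(x)-e(x')\big)$. The total length is thus at most $2t^\eta$, which is less than $1$ for $j$ large. The iterates stay in $[0,A]^n$, and the argument continues until $e\le t^4$. □

## V - SUPERLINEAR CONVERGENCE

**Theorem 5.1.** There is a null set $\mathcal N\subset[1,2]^n$, depending only on $f$, with the following property. Let $\{x^k\}$ be generated by Alg1 with $c\notin\mathcal N$. Assume (2.6), which holds if the level sets of $f$ in $\mathbb R^n_+$ are bounded. Let $S$ be the set of the Kuhn-Tucker points that are limit points of $\{x^k\}$, and assume one of the following:

(a) every point of $S$ satisfies (1.2);

(b) for some integer $m\ge1$, $f$ is of class $C^{(3m+1)(n+3)}$ and every point of $S$ satisfies (1.3) with $\theta=m/(m+1)$;

(c) $f$ is of class $C^\infty$ and every point of $S$ satisfies (1.3) with some $\theta<1$.

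Then either Alg1 stops at a Kuhn-Tucker point $x^*$, or the whole sequence converges to a Kuhn-Tucker point $x^*$ and, for some $\beta>1$,

$$\|x^{k+1}-x^*\|\le2\,\|x^k-x^*\|^\beta\quad\text{for all large } k. \tag{5.1}$$

In both cases $f(x^*)\le f(x^0)$. Apart from finitely many of them, the iterations each use one value of $f$, two of $g$, one of $H$, and one linear system (2.1). □

**Remark 5.1.** Case (a) has the regularity hypotheses of [5, Theorem 4.1], and it holds for every $c$. If $x^0$ is close to a Kuhn-Tucker point satisfying (1.2), Step 1 below shows that the first call of Newton converges quadratically. The improvement lies in (b) and (c). □

**Remark 5.2.** Analytic functions satisfy (1.3) at every Kuhn-Tucker point [4], but the theorem covers more. Let $a$ be any $C^\infty$ function that is positive on $[0,1[$, with $a(1)=0$ and $a'\le-1$ on $[1,\infty[$. Put

$$f(x)=\big(x_2-a(x_1)\big)^4 .$$

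The level sets in $\mathbb R^2_+$ are bounded, and $R\ge4f^{3/4}$ everywhere on $\mathbb R^2_+$. So (b) holds with $m=3$. The solutions form the graph of $a$ over $[0,1]$, which may oscillate infinitely often. The Hessian vanishes at all of them. □

**Proof of Theorem 5.1.**

Let $\mathcal N$ be the union of the exceptional sets of Proposition 3.1, over all $m$ for which $f$ is of class $C^{(3m+1)(n+3)}$. By Propositions 2.1 and 2.2(i), it suffices to show that the number of cycles is finite. Suppose that it is infinite, so that §4 applies. We shall exhibit a call that is never abandoned, which is a contradiction.

*Step 1: case (a).* Let $\bar x$ be given by Proposition 4.1, with $m=1$. For $z\ge0$ near $\bar x$, the set $J=\{l\,;\,z_l>g_l(z)\}$ contains every $l$ with $\bar x_l>0$, and no $l$ with $g_l(\bar x)>0$. Hence $\bar x$ vanishes outside $J$, $g_J(\bar x)=0$, and $H_{JJ}(\bar x)$ is positive definite by (1.2).

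Setting to zero the components of $z$ outside $J$ does not increase $\|z-\bar x\|$. By (2.2), the iterates of Newton$(b)$ satisfy

$$\|z^{k+1}-\bar x\|\le C\|z^k-\bar x\|^2$$

when $b$ is close to $\bar x$. Since $r(\bar x)=0$ and $f(\bar x)\le f_P$, test (2.3) holds for all $k$ if $b$ is close enough. So does (2.4), by Proposition 2.2(ii). Such a point $b$ occurs by Proposition 4.1(i).

Case (c) reduces to case (b). Indeed, $\Omega$ is compact, $f$ is constant on it, and (1.3) remains true when $\theta$ is increased, so one exponent $m/(m+1)$ serves on all of $\Omega$. From now on we consider this $m$, with $\eta=1/(3m)\le1/3$, and the point $\bar x$ of Proposition 4.1.

*Step 2: the branches of a Taylor polynomial.* Let $T$ be the Taylor polynomial of $f$ at $\bar x$, of degree $9m+1$. The function $f$ is of class $C^{9m+2}$, and $(9m+1)\eta=3+\eta$. Therefore, for $t\le 1$ and $\|x-\bar x\|\le(C_0+1)t^\eta$,

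$$\|g(x)-\nabla T(x)\|\le Ct^{3+\eta},\qquad\|H(x)-\nabla^2T(x)\|\le Ct^3 . \tag{5.2}$$

For $J\ne\emptyset$, let $Z_J$ be the set of the pairs $(t,x)$ such that $0<t<1$, $x\ge0$, $x$ vanishes outside $J$, and

$$\nabla_JT(x)+tc_J=0,\qquad\|x-\bar x\|\le(C_0+1)t^\eta,\qquad\sigma\big(\nabla^2_{JJ}T(x)\big)\ge\tfrac12t^{1+\eta}. \tag{5.3}$$

This set is bounded, and it is semialgebraic because $\eta$ is rational. Its fibres are finite by (S3). By (S2), the sets $Z_J$ consist, for small $t$, of finitely many *branches* $\xi$. Each branch satisfies (5.3) for **all** small $t$, and not only for $t=\varepsilon_j$.

We claim that the point $w$ of Proposition 4.2 lies near a branch. Put $\Phi=\nabla_JT+tc_J$, regarded as a function of $x_J$. By (3.1), (4.4) and (5.2), for $t$ small,

$$\|\Phi(w)\|\le C't^{3+\eta},\qquad\|\Phi'(w)^{-1}\|\le2t^{-1-\eta}.$$

On the ball of centre $w_J$ and radius $4C't^2$, the map $x\mapsto x-\Phi'(w)^{-1}\Phi(x)$ has Lipschitz constant $O(t^{1-\eta})\le1/2$. It moves the centre by at most $2C't^2$. Hence $\Phi$ has a zero in this ball. Since $t^2=o(t^{1+\eta})$, relations (3.1), (4.4) and (5.2) show that this zero is feasible and satisfies (5.3). Thus, for $j$ large, some branch $\xi$ of $Z_J$ satisfies

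$$\|w-\xi(t)\|\le K_0t^2, \tag{5.4}$$

with $K_0=4C'$ independent of $j$.

Fix a branch $\xi$. Let $q_0$ be the least integer given by (S2), and put $q=2q_0$. The function $\Xi(s)=\xi(s^q)$ is analytic near $0$, and $\Xi(s)=\bar x+O(s^2)$. Letting $t\to0$ in (5.3) gives $\nabla_JT(\bar x)=0$. Hence $t\le t\|c_J\|\le C\|\xi(t)-\bar x\|$. Consequently, for some $\kappa_0>0$,

$$\|\xi(t)-\bar x\|=\kappa_0t^\gamma(1+o(1)),\qquad 2/q\le\gamma\le1 . \tag{5.5}$$

We now prove that (5.4) prevents Extrapolation$(w,J,t,q)$ from being abandoned, once $t$ is small enough. In Steps 3 to 5 the constants may depend on $\xi$ and $q$, but not on $t$ or $k$.

*Step 3: the predictor.* Suppose that, for some $K\ge K_0$,

$$\|z^p-\xi(t_p)\|\le Kt_p^2,\qquad p=0,\dots,k. \tag{5.6}$$

Put $k'=\max(0,k-M+1)$. Then $\Pi_k(s_{k+1})=\sum_{p=k'}^k\ell_pz^p$, where

$$\ell_p=\prod_{p'\ne p}\frac{s_{k+1}-s_{p'}}{s_p-s_{p'}}$$

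and $p'$ also runs from $k'$ to $k$. With $a=(\tau_{k+1}-\tau_{p'})/q$ and $a'=(\tau_p-\tau_{p'})/q<a$, a factor of this product has modulus $(1-e^{-a})/|1-e^{-a'}|$. The function $v\mapsto(1-e^{-v})/v$ is positive and decreasing on $\mathbb R$, so this modulus is at most $a/|a'|$. By (2.5), $qa\le2^M\delta_{k'}$ and $q|a'|\ge\delta_{k'}$. Hence

$$\sum_p|\ell_p|\le M\,2^{M(M-1)}.$$

We next show that

$$\Big\|\sum_p\ell_p\,\Xi(s_p)-\Xi(s_{k+1})\Big\|\le Ct_{k'}^2 . \tag{5.7}$$

- If $k\ge M-1$, there are $M$ nodes, and interpolation is exact for polynomials of degree less than $M$. The function $\Xi$ differs from such a polynomial by $O(s^M)$, and $s_p^M=t_p^2\le t_{k'}^2$ for $p\ge k'$. This gives (5.7).
- If $k<M-1$, then $k'=0$ and $|s_p-s_{k+1}|\le\tau_{k+1}-\tau_0\le2^Mt^2$. As $\Xi$ is Lipschitz near $0$ and $\sum\ell_p=1$, we get (5.7) again.

By (2.5), $\tau_{k+1}\le\lambda^M\tau_{k'}=\frac87\tau_{k'}$, that is, $t_{k'}^2\le t_{k+1}^{7/4}$. The point $\xi(t_{k+1})$ is feasible, so (5.6) and (5.7) give

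$$\|y^k-\xi(t_{k+1})\|\le C(1+K)\,t_{k+1}^{7/4}, \tag{5.8}$$

with $C$ independent of $K$.

*Step 4: the corrector.* Write $t'=t_{k+1}$. By (5.2), (5.3) and (5.8), and since $1+\eta<7/4$, we have $\sigma(H_{JJ}(y^k))\ge\frac14t'^{\,1+\eta}$ when $t$ is small in terms of $K$. By (5.2) and (5.3), we also have

$$\|g_J(\xi(t'))+t'c_J\|\le Ct'^{\,3+\eta}.$$

Apply (2.2) with $x=\xi(t')$. Since $\eta\le 1/3$,

$$\|z^{k+1}-\xi(t')\|\le C_1t'^{\,-1-\eta}\Big((1+K)^2t'^{\,7/2}+t'^{\,3+\eta}\Big)\le C_1t'^{\,2}\Big(1+(1+K)^2t^{1/6}\Big),$$

with $C_1$ independent of $K$. Take $K=\max(K_0,2C_1)$, and then $t$ so small that $(1+K)^2t^{1/6}\le1$. Then (5.6) extends to $p=k+1$. It holds for $p=0$ by (5.4). So all the points $z^k$ are well defined, and all satisfy (5.6).

*Step 5: the tests.* Put $e_k=\|z^k-\bar x\|$. By (5.5) and (5.6), for $t$ small,

$$\tfrac12\kappa_0t_k^\gamma\le e_k\le2\kappa_0t_k^\gamma\qquad\text{for all } k.$$

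In particular $e_k\le2\kappa_0s_k^2$. Since $r(\bar x)=0$ and $f(\bar x)=f^*\le f_P$, the left side of (2.3) is $O(s_{k+1}^2)$. So (2.3) holds for $t$ small.

For $k\ge k_0$ we have $t_{k+1}=t_k^\lambda$, hence $e_{k+1}\le Ce_k^\lambda$. Since $\beta<\lambda$, Proposition 2.2(ii) gives (2.4) for $t$ small.

There are finitely many branches. We may therefore choose $j$ so large that Steps 2 to 5 apply to all of them with $t=\varepsilon_j$. Choose $i_0\ge j$ larger than all the corresponding integers $q$. Propositions 4.1(ii) and 4.2 provide a cycle with $i\ge i_0$ in which (5.4) holds for some branch. This cycle calls Extrapolation with the integer $q$ of that branch, and the call is never abandoned. This is the required contradiction. □

**Remark 5.3.** If $m$ is known in case (b), the order can be bounded below in terms of $m$ and $n$ alone. For small complex $s\neq0$, evaluate the analytic extension of $\xi(s^{q_0})$ at the points $\zeta s$, where $\zeta^{q_0}=1$. By minimality of $q_0$, this gives $q_0$ distinct nonsingular solutions of $\nabla_JT+s^{q_0}c_J=0$. Hence $q_0\le(9m)^n$ by (S3). One may then restrict Alg1 to this $m$ and to $q\le2(9m)^n$. The proof is unchanged, and (5.1) holds with

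$$\beta=(8/7)^{1/(8(9m)^n)}.\quad\square$$

## VI - NECESSITY OF THE HYPOTHESES

Here a *method* is a rule that chooses each evaluation point $x^k$ as a measurable function of a random seed and of the values of $f$ and all its derivatives at the earlier points. This includes Alg1 with $c$ drawn at random. The construction uses nested intervals, in the manner of A.S. Nemirovski and D.B. Yudin [20].

**Proposition 6.1.** Let $n=1$ and $m\ge1$. For every method there is a function $f$, with bounded level sets and a unique Kuhn-Tucker point $x^*$, such that with probability one

$$\limsup_{k\to\infty}\Big(\min_{k'\le k}|x^{k'}-x^*|\Big)^{1/k}>0 . \tag{6.1}$$

One may require either of the following:

(i) $f$ has a Lipschitz derivative of order $m$, and (1.3) holds with $\theta=m/(m+1)$;

(ii) $f$ is of class $C^\infty$. □

**Proof**

Let $\zeta_0,\zeta_1,\dots$ be signs. Put

$$h_p=8^{-p},\qquad a_0=2,\qquad a_{p+1}=a_p+\zeta_ph_p/4,\qquad A_p=[a_p-h_p,\,a_p+h_p].$$

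Write $\rho A_p$ for the interval with the same centre and $\rho$ times the length. Then $A_{p+1}\subset\frac12A_p$, and the two possible positions of $A_{p+1}$ are disjoint. Let $x^*$ be the common point of the intervals $A_p$.

Take $B\in C^\infty(\mathbb R)$ equal to $0$ outside $]-1,1[$ and to $1$ on $[\frac3{16},\frac5{16}]$, with $B'>0$ on $]-1,\frac3{16}[$ and $B'<0$ on $]\frac5{16},1[$. The function $B_p(x)=B(\zeta_p(x-a_p)/h_p)$ has support $A_p$ and equals $1$ on $\frac12A_{p+1}$. Let $F$ be a coercive $C^\infty$ function that vanishes on $\frac12A_0$, with $F'<0$ to the left of this interval and $F'>0$ to its right. Define

$$f=F-\sum_{p\ge0}\omega_pB_p,$$

with $\omega_p=h_p^{m+1}$ in case (i) and $\omega_p=h_p^p$ in case (ii).

In case (ii), all the differentiated series converge uniformly. In case (i), this is true up to order $m$. The terms of order $m+1$ are uniformly bounded, and at most two of them are nonzero at any point. So $f^{(m)}$ is Lipschitz if we take $F^{(m+1)}$ bounded.

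The derivatives of $F$ and of each $-B_p$ have the sign of $x-x^*$, or vanish. On $\frac34A_p\setminus\frac34A_{p+1}$ we therefore have $|f'|\ge\kappa_1\omega_p/h_p$, with $\kappa_1>0$ depending only on $B$. Outside $\frac34A_0$ we have $|f'|\geq|F'|>0$. So $x^*$ is the only Kuhn-Tucker point. For $p\ge1$ and $x\in A_p$,

$$f(x)-f(x^*)\le\sum_{p'\ge p-1}\omega_{p'}.$$

In case (i), these two bounds give (1.3).

Now fix the seed and draw the signs independently and uniformly. Near a point outside $A_{p+1}$, the function $f$ depends only on $\zeta_0,\dots,\zeta_p$. Put $p_{-1}=-1$, and let $p_k$ be the least $p\ge p_{k-1}$ such that $x^k\notin A_{p+1}$. By induction, $x^k$ is determined by the signs up to index $p_{k-1}$, and $p_k$ is a stopping time for the sequence of signs.

Given the signs up to index $p_{k-1}$, the interval $A_{p_{k-1}+1+\nu}$ has $2^\nu$ disjoint and equally likely positions. Hence $p_k-p_{k-1}\ge1+\nu$ has conditional probability at most $2^{-\nu}$. The expectation of $p_k$ is thus at most $2k+1$. By Fatou's lemma, $\liminf p_k/k<\infty$ almost surely.

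The points $x^0,\dots,x^k$ lie outside $A_{p_k+1}$, so their distance to $x^*$ is at least $h_{p_k+1}/2$. This gives (6.1) for almost every sequence of signs. By Fubini's theorem, some sequence of signs gives (6.1) for almost every seed. □

## VII - CONCLUSION

For a sufficiently smooth objective with bounded level sets, the second-order condition of [5, Theorem 4.1] can be replaced by a Łojasiewicz inequality of any exponent. For almost every tilt vector, the resulting method has Q-order greater than one, with one linear system per iteration. In fixed dimension, the number of derivatives that this requires is of the order of $1/(1-\theta)$, by Theorem 5.1 and Proposition 6.1. We do not know whether the factor $n+3$ in our bound is necessary.

The result has several limits. It concerns a modified algorithm, and the limit is only guaranteed to be a Kuhn-Tucker point. We give no bound on the work done before the last cycle, and no numerical tests. Where the results of [15], [18] apply, they require less smoothness and give better orders. Finally, the cost of an iteration is counted in exact arithmetic; on the role of precision in endgames, see [6].
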